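\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A finite-sample domination form of Anderson's theorem for principal subspaces in Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hP_k$ be the projector onto the $k$ leading eigenvectors of the sample covariance matrix of $n$ iid centered Gaussian vectors in $\R^d$. Anderson's theorem assigns the asymptotic variance $\lambda_i\lambda_j/(n(\lambda_i-\lambda_j)^2)$ to the entry of $\hP_k$ between a leading and a trailing population eigenvector. We prove that this expression, multiplied by $1+\varepsilon$, bounds the variance of every off-diagonal entry at finite $n$, for every positive definite covariance matrix. If $n\ge d+2$, one may take $\varepsilon=d/(n-d)$, which is optimal for $k=d-1$. In any dimension, one may take $\varepsilon=C(k/n+n^{-1/6})$, provided that $n\ge 2k$ and that $n$ exceeds an absolute constant. We also bound Laplace transforms, on a range of arguments and outside an exceptional event. As a consequence, when $k=o(n)$, Anderson's first-order expansion of a linear combination of these entries is valid if and only if $\hP_k$ is consistent in the directions involved. No eigengap or effective rank condition is imposed.
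\end{abstract}

\section{Introduction}

We study the sampling error of principal component analysis (PCA) at a fixed sample size. The data $X_1,\dots,X_n$ are iid centered \textit{Gaussian} vectors in $\R^d$. Their covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, possibly repeated, and orthonormal eigenvectors $u_1,\dots,u_d$. Its eigenspaces are the principal subspaces (PS's). Let $\hP_k$ be the projector onto the $k$ leading eigenvectors of $\hS=n^{-1}\sum_r X_rX_r'$. When $\Sigma$ is fixed and $\lambda_k>\lambda_{k+1}$, Anderson's theorem \cite{And} implies that the variables
\begin{equation}\label{zeta}
\zeta_{ij}:=\sqrt n\,\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\;u_i'\hP_k u_j ,
\end{equation}
for $i\le k<j$, are asymptotically independent and $\mathcal N(0,1)$. Inference for a single PS was developed by Tyler \cite{Tyl}. Rabenoro and Pennec \cite{RP} treated the \textit{flag} of all PS's at once, and obtained a $\chi^2$ limit whose number of degrees of freedom is the dimension of the flag manifold.

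These limits say nothing about a given sample size, and they are not uniform when eigenvalues approach each other or when $d$ grows. Quantitative versions usually rest on a perturbation expansion. Koltchinskii and Lounici \cite{KL} prove concentration and asymptotic normality for bilinear forms of $\hP_k$ when $\|\hS-\Sigma\|$ is small compared with the eigengap. Jirak and Wahl \cite{JW1,JW2} replace this requirement by relative conditions on the spectrum. Spiked models are treated in \cite{Paul,BDWW}, and the risk of a separated leading subspace in \cite{Red}. Loukas \cite{Lou} controls single inner products between sample and population eigenvectors through $|(\hS-\Sigma)u_j|/|\lambda_i-\lambda_j|$, which puts $\tr\Sigma$ in the place of $\lambda_i$ in the numerator of the variance. In the opposite direction, Wahl \cite{Wahl} builds minimax \textit{lower} bounds, valid for every spectrum, from Anderson's variances.

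We show that Anderson's variances are also \textit{upper} bounds for every spectrum, entry by entry and with leading constant one. Namely, for all $\Sigma$ and all $i\neq j$,
\begin{equation}\label{intro}
\E\,\zeta_{ij}^2\le \frac{n}{n-d}
\qquad\text{and}\qquad
\E\,\zeta_{ij}^2\le 1+C\Big(\frac kn+n^{-1/6}\Big).
\end{equation}
The first bound requires $n\ge d+2$. The second requires $n\ge\max(2k,n_0)$, where $C$ and $n_0$ are absolute constants, and holds for any $d$. The $\zeta_{ij}$, $i<j$, are uncorrelated, so that \eqref{intro} controls all their linear combinations. We obtain exponential bounds as well. These results remain true when $\lambda_k=\lambda_{k+1}$ and when PCA is inconsistent.

The value of the constant has a qualitative consequence. If $\hP_k$ nearly retains $u_i$ and nearly annihilates $u_j$, a Cram\'er--Rao argument bounds $\E\,\zeta_{ij}^2$ from below by $1-o(1)$. When $k=o(n)$, the two bounds then meet, which forces $\zeta_{ij}$ to be close to its first-order term. Thus \textit{consistency alone, at any rate, implies Anderson's central limit theorem}. To our knowledge, neither this fact nor \eqref{intro} has appeared before.

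Our method uses no perturbation series. The projector $\hP_k$ is the gradient, at $\hS$, of a convex function invariant under rotations. If each point is moved by a skew-symmetric image of such a gradient, the resulting map is injective and does not decrease volume. A change of variables then gives an exponential inequality. Nonlinear changes of variables for Gaussian measures are classical, see \cite{UZ}, and the injectivity argument is of the kind used for monotone operators \cite{Min}. We also use the second-order form of Stein's identity \cite{Ste,BZ}.

Section \ref{sec2} recalls Anderson's expansion and two consequences of symmetry. Section \ref{sec3} develops the change of variables. Section \ref{sec4} states the main results, Theorems \ref{var} and \ref{lap}, and applies them to linear functionals and to the flag of PS's. Section \ref{sec5} lists open questions. The two main theorems are proved in the Appendix.

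\section{Review of Anderson's expansion}\label{sec2}

\subsection{Preliminaries}

We always assume that $1\le k<\min(n,d)$, so that $\hP_k$ is a.s.\ well defined. Let $Z\in\R^{n\times d}$ have the entries $Z_{rj}=u_j'X_r/\sqrt{\lambda_j}$, which are iid $\mathcal N(0,1)$. Denote its columns by $z_1,\dots,z_d$, and set
\[
W:=Z'Z,\qquad \gamma_{ij}:=n^{-1/2}z_i'z_j,\qquad \Lambda:=\mathrm{Diag}(\lambda_1,\dots,\lambda_d).
\]
For a skew-symmetric $d\times d$ matrix $L$, write
\[
L\cdot\zeta:=\sum_{i<j}L_{ij}\zeta_{ij},\qquad L\cdot\gamma:=\sum_{i<j}L_{ij}\gamma_{ij},\qquad |L|^2:=\sum_{i<j}L_{ij}^2 .
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, whose values may change. In proofs we work in the basis $(u_i)$, in which $\Sigma=\Lambda$.

\begin{theorem}[\cite{And}]
Fix $d$ and $\Sigma$, with $\lambda_k>\lambda_{k+1}$. For $i\le k<j$, one has $\zeta_{ij}-\gamma_{ij}\to0$ in probability as $n\to\infty$.
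\end{theorem}

\subsection{Two consequences of symmetry}

We measure the inconsistency of $\hP_k$ in the directions $u_i$ and $u_j$ by
\[
\delta_{ij}:=\E\,|(I_d-\hP_k)u_i|^2+\E\,|\hP_ku_j|^2,\qquad i<j .
\]
Part $(ii)$ below is the identity behind the Cram\'er--Rao inequality for equivariant estimators; compare \cite{Wahl}.

\begin{lemma}\label{sym}
$(i)$ The random vectors $(\zeta_{ij},\gamma_{ij})$, $i<j$, are centered and pairwise uncorrelated.

\noindent$(ii)$ For $i<j$, $\E\,\gamma_{ij}^2=1$ and $\E\,\zeta_{ij}\gamma_{ij}=1-\delta_{ij}$.
\end{lemma}

\begin{proof}
Replacing $z_l$ by $-z_l$ preserves the law of $Z$. It changes the signs of $\gamma_{ij}$ and $(\hP_k)_{ij}$ if $l\in\{i,j\}$, and leaves them unchanged otherwise. This proves $(i)$ and shows that $\E\hP_k=\mathrm{Diag}(p_1,\dots,p_d)$ for some $p_l$.

Let $O_\theta$ be the rotation of angle $\theta$ from $u_i$ towards $u_j$. Under the covariance $O_\theta\Lambda O_\theta'$, the mean of $\hP_k$ is $O_\theta\,\mathrm{Diag}(p_l)\,O_\theta'$. Its $(i,j)$ entry has derivative $p_i-p_j=1-\delta_{ij}$ at $\theta=0$. The score at $\theta=0$ is $(\lambda_i-\lambda_j)z_i'z_j/\sqrt{\lambda_i\lambda_j}$. Differentiation under the integral gives $(ii)$.
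\end{proof}

\section{Preliminaries of convex geometry}\label{sec3}

\subsection{A skew change of variables}

\begin{lemma}\label{transport}
Let $\cO$ be an open subset of a Euclidean space $E$, and $A$ a skew-symmetric operator on $E$. Let $v:\cO\to E$ be a $C^1$ map whose differential is everywhere symmetric and positive semi-definite. Set $T(x):=x+Av(x)$.

\noindent$(i)$ If $T$ is injective, then $\int_\cO p(T(x))\,dx\le1$ for every probability density $p$ on $E$.

\noindent$(ii)$ If $v$ is the gradient on $\cO$ of a convex function $f:E\to\R$, then $T$ is injective.
\end{lemma}

\begin{proof}
$(i)$ With $D=Dv(x)$, we have $\det(I+AD)=\det(I+D^{1/2}AD^{1/2})\ge1$, because the nonzero eigenvalues of a skew-symmetric operator are imaginary and come in conjugate pairs. Hence $\int_\cO p\circ T\le\int_\cO(p\circ T)\det DT=\int_{T(\cO)}p\le1$.

$(ii)$ If $T(x)=T(y)$, then $y-x=A(v(x)-v(y))$, so that $\langle v(x),y-x\rangle=\langle v(y),y-x\rangle$. By convexity, $f(y)-f(x)$ lies between these two numbers, and is thus equal to both. The tangent plane of $f$ at $y$ therefore supports $f$ at $x$. So $v(x)=v(y)$, and $x=y$.
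\end{proof}

For a standard Gaussian vector $w$ in $E$, part $(i)$ applied to $-A$ reads
\begin{equation}\label{gauss}
\E\Big[\mathbf 1_\cO(w)\exp\Big(\langle w,Av(w)\rangle-\tfrac12|Av(w)|^2\Big)\Big]\le1,
\end{equation}
provided that $x\mapsto x-Av(x)$ is injective.

\subsection{The case of additive noise}

The mechanism is simplest in a Gaussian shift model. The next statement covers, for instance, maximum likelihood on an orbit of a compact group of linear isometries, where $f$ is the support function of the orbit.

\begin{proposition}\label{additive}
Let $Y=\theta+\sigma w$, where $w$ is standard Gaussian in $E$ and $\sigma>0$. Let $f:E\to\R$ be convex and invariant under the rotations $e^{tA}$, $t\in\R$. Then $\widehat\theta:=\nabla f(Y)$ satisfies
\[
\E\exp\Big(\sigma^{-1}\langle A\theta,\widehat\theta\rangle-\tfrac12|A\widehat\theta|^2\Big)\le1 .
\]
\end{proposition}

\begin{proof}
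By radial mollification and Fatou's lemma, we may assume that $f$ is smooth. Invariance gives $\langle AY,\widehat\theta\rangle=0$, that is, $\sigma^{-1}\langle A\theta,\widehat\theta\rangle=\langle w,A\widehat\theta\rangle$. Apply \eqref{gauss} with $v(x)=\nabla f(\theta+\sigma x)$.
\end{proof}

As an example, let $E$ be the space of symmetric matrices with the inner product $\frac12\tr(xy)$. Let $\theta=\Lambda$, let $Ax=xL-Lx$, and let $f$ be half the sum of the $k$ largest eigenvalues. Then $\widehat\theta$ is the leading rank $k$ eigenprojection of $Y$, and $|A\widehat\theta|\le|L|$. So the joint Laplace transform of the variables $(\lambda_i-\lambda_j)\widehat\theta_{ij}/\sigma$, $i<j$, is at most that of iid $\mathcal N(0,1)$ variables, for every $\Lambda$ and $\sigma$.

\subsection{The volume of the leading subspace}\label{volume}

When $d>n$, the matrix $\hS$ has no density, and we work with $Z$ instead. In this subsection, $Z\in\R^{n\times p}$, $\Lambda$ is a positive diagonal $p\times p$ matrix, and $B$ is a fixed positive semi-definite $n\times n$ matrix. Set
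\[
\bX:=\big(Z\Lambda^{1/2}\;\;B^{1/2}\big),\qquad H:=\bX\bX'=B+Z\Lambda Z',\qquad f(Z):=\frac12\sum_{a\le k}\log\mu_a ,
\]
where $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $H$, with orthonormal eigenvectors $e_1,\dots,e_n$. Thus $e^{f}$ is the largest factor by which $\bX$ multiplies $k$-dimensional volumes. On the open set $\cO:=\{\mu_k>\mu_{k+1}\}$, the function $f$ is smooth, with gradient
\[
G:=\nabla f=RZ\Lambda,\qquad\text{where } R:=\sum_{a\le k}\mu_a^{-1}e_ae_a' .
\]
The matrix $\bX'R\bX$ is the projector onto the $k$ leading right singular vectors of $\bX$. Let $P:=\Lambda^{1/2}Z'RZ\Lambda^{1/2}$ be its upper left block. Then $Z'G=\Lambda^{-1/2}P\Lambda^{1/2}$. Hence, for $L$ skew-symmetric and the Frobenius inner product,
\begin{equation}\label{link}
\langle Z,GL\rangle=\sum_{i<j}L_{ij}\,\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\,P_{ij}.
\end{equation}
For $p=d$ and $B=0$, we have $P=\hP_k$, and \eqref{link} equals $n^{-1/2}L\cdot\zeta$.

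\begin{lemma}\label{vol}
$(i)$ For $Z\in\cO$ and any $\Delta\in\R^{n\times p}$, $f(Z+\Delta)\ge f(Z)+\log|\det(I_p+G'\Delta)|$.

\noindent$(ii)$ Assume that $Z$ is standard Gaussian and lies a.s.\ in $\cO$. For every fixed unit vector $b\in\R^p$, the variable $|Gb|^{-2}$ is stochastically larger than $\chi^2_{n-k+1}$.
\end{lemma}

\begin{proof}
$(i)$ Let $U=(e_1\cdots e_k)$, $D=\mathrm{Diag}(\sqrt{\mu_a})_{a\le k}$ and $V=\bX'UD^{-1}$. Both $U$ and $V$ have orthonormal columns. If $\widetilde\bX$ corresponds to $Z+\Delta$, then $e^{f(Z+\Delta)}\ge|\det U'\widetilde\bX V|$. Now $U'\widetilde\bX V=(I_k+U'\Delta G'U)D$, and $\det(I_k+U'\Delta G'U)=\det(I_p+G'\Delta)$ because $G'UU'=G'$.

$(ii)$ Let $x=(\Lambda^{1/2}b,0)\in\R^{p+n}$. Consider the restriction of $\bX$ to $x^\perp$, which depends only on $Z(I_p-bb')$. Let $\tau$ be the product of its $k-1$ largest singular values, and $\mathcal V$ the span of the corresponding left singular vectors. By interlacing, $\tau>0$.

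Take $\Delta=t\,yb'$ with $|y|=1$ and $t>0$. Then $\widetilde\bX=\bX+t\,yx'$ agrees with $\bX$ on $x^\perp$. By $(i)$ and interlacing, $e^{f(Z)}|1+t\,y'Gb|\le(\|\bX\|+t|x|)\tau$. Letting $t\to\infty$ and maximizing over $y$, we get $e^{f(Z)}|Gb|\le|x|\tau$. On the other hand, the frame formed by the $k-1$ leading right singular vectors of the restriction and by $x/|x|$ shows that $e^{f(Z)}\ge\tau\,\mathrm{dist}(\bX x,\mathcal V)/|x|$. Therefore
\[
|Gb|^{-1}\ge\mathrm{dist}\big(\bX x/|x|^2,\mathcal V\big).
\]
Finally, $\bX x/|x|^2=Z\Lambda b/(b'\Lambda b)=Zb+Zb_1$ for a fixed $b_1\perp b$. Given $Z(I_p-bb')$, the squared distance is thus a noncentral $\chi^2_{n-k+1}$ variable.
\end{proof}

\section{Domination theorems and estimation of the flag of PS's}\label{sec4}

\subsection{Statement of main theorems}

In both theorems, $\Sigma$ is an arbitrary positive definite matrix.

\begin{theorem}\label{var}
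For every skew-symmetric $L$,
\begin{equation}\label{main}
\E\,(L\cdot\zeta)^2\le(1+\varepsilon)\,|L|^2 ,
\end{equation}
in each of the following cases.

\noindent$(i)$ $n\ge d+2$ and $\varepsilon=d/(n-d)$.

\noindent$(ii)$ $d$ is arbitrary, $n\ge\max(2k,n_0)$ and $\varepsilon=C(k/n+n^{-1/6})$, where $n_0$ and $C$ are absolute constants.
\end{theorem}

\begin{theorem}\label{lap}
$(i)$ Let $n\ge d+2$ and $0<\eta<1$. The event $\cG_\eta:=\{W\succeq(1-\eta)nI_d\}$ has probability at least $1-\exp\big(-\frac12(\eta\sqrt n/2-\sqrt d)_+^2\big)$. For every skew-symmetric $L$ with $\|L\|<(1-\eta)\sqrt n$,
\[
\E\big[e^{L\cdot\zeta}\,\mathbf 1_{\cG_\eta}\big]\le\exp\Big(\frac{|L|^2/2}{(1-\eta)^2-\|L\|^2/n}\Big).
\]

\noindent$(ii)$ Let $d$ be arbitrary and $n\ge2k$. There is an event $\cG$ of probability at least $1-2e^{-cn}$ such that $\E\big[e^{L\cdot\zeta}\,\mathbf 1_{\cG}\big]\le e^{C|L|^2}$ for every skew-symmetric $L$ with $\|L\|\le c\sqrt n$.
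\end{theorem}

For example, assume that $\lambda_k>\lambda_{k+1}$, and let $a=\sum_{i\le k}a_iu_i$ and $b=\sum_{j>k}b_ju_j$. Then \eqref{main} gives
\[
\E\,(a'\hP_kb)^2\le\frac{1+\varepsilon}{n}\sum_{i\le k<j}a_i^2b_j^2\,\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},
\]
where the sum is exactly the asymptotic variance of $\sqrt n\,a'\hP_kb$.

\begin{remark}\label{sharp}
Let $\lambda_1=\dots=\lambda_k=1$, and let the other eigenvalues be equal and tend to $0$. Write $Z_I=(z_1\cdots z_k)$. For $i\le k<j$, first-order perturbation shows that $n^{-1/2}\zeta_{ij}$ tends a.s.\ to the $i$-th entry of $(Z_I'Z_I)^{-1}Z_I'z_j$. For $n\ge k+2$, the variance of this entry is $1/(n-k-1)$. By Fatou's lemma, $\sup_\Sigma\E\,\zeta_{ij}^2\ge n/(n-k-1)$. So Theorem \ref{var}$(i)$ is optimal when $k=d-1$, and the term $k/n$ in $(ii)$ cannot be removed.
\end{remark}

\subsection{Convergence to a Gaussian distribution}

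For $|L|=1$, set $\delta(L):=\sum_{i<j}L_{ij}^2\,\delta_{ij}$.

\begin{theorem}\label{clt}
Let $|L|=1$. In either case of Theorem \ref{var},
\begin{equation}\label{lin}
\delta(L)^2\;\le\;\E\,(L\cdot\zeta-L\cdot\gamma)^2\;\le\;2\delta(L)+\varepsilon .
\end{equation}
Now let $d,k,\Sigma$ and $L$ depend on $n$ in any way such that $k/n\to0$. Then $L\cdot\zeta-L\cdot\gamma\to0$ in probability if and only if $\delta(L)\to0$. In that case,
\[
L\cdot\zeta\xrightarrow[n\to\infty]{d}\mathcal N(0,1)\qquad\text{and}\qquad\E\,(L\cdot\zeta)^2\xrightarrow[n\to\infty]{}1 .
\]
\end{theorem}

\begin{proof}
Set $Y=L\cdot\zeta-L\cdot\gamma$. By Lemma \ref{sym},
\[
\E\,(L\cdot\gamma)^2=1,\qquad\E\,[Y\,(L\cdot\gamma)]=-\delta(L),\qquad\E\,Y^2=\E\,(L\cdot\zeta)^2-1+2\delta(L).
\]
The Cauchy--Schwarz inequality and Theorem \ref{var} give \eqref{lin}. If $k/n\to0$, then $\varepsilon\to0$ in case $(ii)$, so that $\delta(L)\to0$ implies $Y\to0$ in $L^2$.

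The variable $L\cdot\gamma$ is a normalized sum of $n$ iid centered Gaussian quadratic forms of variance $1$, whose fourth moments are at most $C$. Hence it is bounded in $L^4$ and, by Lyapunov's theorem, asymptotically $\mathcal N(0,1)$. Conversely, if $Y\to0$ in probability, then $Y\to0$ in $L^{4/3}$, since $Y$ is bounded in $L^2$. H\"older's inequality then gives $\delta(L)\to0$.
\end{proof}

\begin{remark}
Let $P_k=\sum_{i\le k}u_iu_i'$. For $i\le k<j$, one has $\delta_{ij}\le2\,\E\|\hP_k-P_k\|^2$. So, when $k=o(n)$, any proof of consistency in operator norm is also a proof of asymptotic normality, for all $L$ supported on these pairs. The criterion may even hold when $\lambda_k=\lambda_{k+1}$. Indeed, projecting the identity $(\hS-\lambda_l)u_l=(\hS-\Sigma)u_l$ and using Weyl's inequality, we get
\[
\delta_{ij}\le4\,\E\|\hS-\Sigma\|^2\,\big((\lambda_i-\lambda_{k+1})^{-2}+(\lambda_k-\lambda_j)^{-2}\big)
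\]
whenever $\lambda_i>\lambda_{k+1}$ and $\lambda_k>\lambda_j$.
\end{remark}

\subsection{The flag statistic}

Assume that the distinct eigenvalues of $\Sigma$, in decreasing order, have multiplicities $q_1,\dots,q_r$, with $r\ge2$. Set $k_0=0$ and $k_s=q_1+\dots+q_s$. The sample flag is the nested family $(\hP_{k_s})_{1\le s<r}$. To each pair $(i,j)$ such that $k_{s-1}<i\le k_s<j$, we attach the quantities $\zeta_{ij}$ and $\delta_{ij}$ computed with $k=k_s$. The number of such pairs is the dimension $\mathrm D=\frac12(d^2-\sum_sq_s^2)$ of the flag manifold. Summing over them, define
\[
T_n:=\sum\zeta_{ij}^2,\qquad T_n^0:=\sum\gamma_{ij}^2,\qquad\bar\delta:=\frac1{\mathrm D}\sum\delta_{ij}.
\]
The law of $T_n^0$ depends only on $n$ and on the multiplicities.

\begin{corollary}
Let $\varepsilon$ be given by either case of Theorem \ref{var}, with $k=k_{r-1}$. Then, whatever the values of the eigenvalues,
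\[
(1-\bar\delta)^2\,\mathrm D\le\E\,T_n\le(1+\varepsilon)\,\mathrm D
\qquad\text{and}\qquad
\E\big(\sqrt{T_n}-\sqrt{T_n^0}\big)^2\le(2\bar\delta+\varepsilon)\,\mathrm D .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{sym} and Theorem \ref{var}, $(1-\delta_{ij})^2\le\E\,\zeta_{ij}^2\le1+\varepsilon$. Sum and use Jensen's inequality. For the second claim, use $(\sqrt{T_n}-\sqrt{T_n^0})^2\le\sum(\zeta_{ij}-\gamma_{ij})^2$ and \eqref{lin}.
\end{proof}

For fixed $d$ and $\Sigma$, the variable $T_n^0$ is also the leading term of the statistic of \cite{RP}, and the corollary gives the same $\chi^2_{\mathrm D}$ limit for $T_n$.

\section{Conclusion}\label{sec5}

For Gaussian data and $k=o(n)$, Anderson's formula underestimates the variance of an off-diagonal entry of $\hP_k$ by a factor of at most $1+o(1)$, whatever the dimension and the spectrum. The corresponding expansion is valid exactly when PCA is consistent in the two directions concerned. We leave three questions open.

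\smallskip
\noindent$(i)$ Is $\E\,\zeta_{ij}^2\le n/(n-k-1)$ for all $d$ and $\Sigma$, when $n\ge k+2$? This would be optimal by Remark \ref{sharp}. We have proved it for $k=d-1$.

\smallskip
\noindent$(ii)$ Can the eigenvalues in \eqref{zeta} be replaced by estimates, without loss of uniformity or of the constant one? Our normalization uses the population values, so that $T_n$ is not by itself a test statistic. A direct substitution is delicate, since Anderson's test over-rejects when the gap is very small \cite{PRV}.

\smallskip
\noindent$(iii)$ Does an analogue of Theorem \ref{var} hold for elliptical data? Lemma \ref{transport} applies to any density, but our other estimates use Gaussianity.

\section{Appendix: Proofs of Theorems \ref{var} and \ref{lap}}

By Lemma \ref{sym}$(i)$, it is enough to prove Theorem \ref{var} for a single entry. We write $\xi:=n^{-1/2}\zeta$. We use the following bound from \cite{DS}: for $N\ge q$, the smallest singular value of a standard Gaussian $N\times q$ matrix is at least $\sqrt N-\sqrt q-t$, with probability at least $1-e^{-t^2/2}$.

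\subsection{Proof of Theorems \ref{var}$(i)$ and \ref{lap}$(i)$}

\begin{proposition}\label{wishart}
Let $n\ge d+2$ and $\alpha=(n-d-1)/2$. For every real skew-symmetric $L$,
\begin{equation}\label{exact}
\E\Big[e^{L\cdot\xi}\Big(\frac{\det(W+\ii L)}{\det W}\Big)^{\alpha}\mathbf 1_{\{W+\ii L\succ0\}}\Big]\le1 .
\end{equation}
\end{proposition}

\begin{proof}
The matrix $S=\Lambda^{1/2}W\Lambda^{1/2}=n\hS$ has the density
\[
p(S)\propto(\det S)^\alpha\exp\big(-\tfrac12\tr\Lambda^{-1}S\big)\,\mathbf 1_{\{S\succ0\}} .
\]
The sum of the $k$ largest eigenvalues is a convex function on symmetric matrices. Where the $k$-th gap is positive, it is smooth, and its gradient is the eigenprojection $P=\hP_k$. Let $K=\Lambda^{1/2}L\Lambda^{1/2}$. The operator $x\mapsto Kx-xK$ is skew-symmetric on the space of symmetric matrices. With $V:=KP-PK$, Lemma \ref{transport} gives
\[
\E\big[p(S+V)/p(S)\big]\le1 .
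\]
A direct computation shows that $-\frac12\tr\Lambda^{-1}V=L\cdot\xi$.

It remains to compare determinants. Let $P^\perp=I_d-P$. The unitary matrix $U=P+\ii P^\perp$ and the reflection $F=P-P^\perp$ commute with $S$. Since $V=P^\perp KP-PKP^\perp$,
\[
U(S+V)U^*=S+\ii\,(P^\perp KP+PKP^\perp)=\tfrac12(S+\ii K)+\tfrac12F(S-\ii K)F .
\]
If $W+\ii L\succ0$, the Hermitian matrices $S+\ii K$ and $F(S-\ii K)F$ are positive definite, with the same determinant. So $S+V\succ0$ and, by concavity of $\log\det$,
\[
\frac{\det(S+V)}{\det S}\ge\frac{\det(S+\ii K)}{\det S}=\frac{\det(W+\ii L)}{\det W}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{var}$(i)$]
Take $L_{ij}=-L_{ji}=t$, the other entries being zero. Let $\rho$ be the principal minor of $W^{-1}$ with indices $i,j$. The nonzero eigenvalues of $\ii W^{-1/2}LW^{-1/2}$ are $\pm t\sqrt\rho$. Averaging \eqref{exact} over $t$ and $-t$, we obtain
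\[
\E\big[(\cosh(t\xi_{ij})-1)(1-t^2\rho)_+^\alpha\big]\le\E\big[1-(1-t^2\rho)_+^\alpha\big].
\]
By \cite[Section 3.2]{Mui}, $1/\rho$ is distributed as the product of independent $\chi^2_{n-d+2}$ and $\chi^2_{n-d+1}$ variables. Hence $\E\rho=1/((n-d)(n-d-1))$. Divide by $t^2$ and let $t\to0$. Dominated convergence applies, because $\xi_{ij}$ is bounded and $1-(1-x)_+^\alpha\le\max(\alpha,1)\,x$ for $x\ge0$. We get $\E\,\xi_{ij}^2\le2\alpha\,\E\rho=1/(n-d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lap}$(i)$]
The bound on $\Pr(\cG_\eta)$ follows from \cite{DS} and $1-\sqrt{1-\eta}\ge\eta/2$. Let $\pm\ii l_s$, with $l_s>0$, be the nonzero eigenvalues of $L$, so that $\sum_sl_s^2=|L|^2$. Set $x_s=l_s^2/((1-\eta)^2n)<1$. On $\cG_\eta$, the ordered singular values of $\sqrt n\,W^{-1/2}LW^{-1/2}$ are at most those of $L/((1-\eta)\sqrt n)$. Thus \eqref{exact}, applied to $\sqrt nL$, gives
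\[
\E\big[e^{L\cdot\zeta}\mathbf 1_{\cG_\eta}\big]\le\prod_s(1-x_s)^{-\alpha}\le\exp\Big(\frac n2\sum_s\frac{x_s}{1-x_s}\Big),
\]
which implies the claim.
\end{proof}

\subsection{Proof of Theorem \ref{lap}$(ii)$}

We use subsection \ref{volume} with $p=d$ and $B=0$. The function $f$ is not convex, but its defect of convexity is controlled by $\|G\|^2$.

\smallskip
\noindent\textit{First part: the size of $G$.} Split the columns into $I=\{1,\dots,k\}$ and its complement $I^c$. Since $RHR=R$ and $H\succeq\lambda_kZ_IZ_I'$,
\[
\|G_{I^c}\|^2=\|RZ_{I^c}\Lambda_{I^c}^2Z_{I^c}'R\|\le\lambda_k/\mu_k\le1/\lambda_{\min}(Z_I'Z_I).
\]
As $n\ge2k$, this is at most $C/n$ with probability at least $1-e^{-cn}$. Next, $\|G_I\|\le2\max_b|G_Ib|$, where $b$ ranges over a $\frac12$-net of the unit sphere of $\R^k$ with at most $5^k$ points. We have $\Pr(\chi_N^2\le xN)\le(ex)^{N/2}$, which we use with $N=n-k+1>n/2\ge k$ and a small absolute $x$. By Lemma \ref{vol}$(ii)$ and a union bound, $\|G_I\|^2\le C/n$ with probability at least $1-e^{-n}$. So there is $\kappa=C/n$ such that the open set
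\[
\cG:=\{Z\in\cO:\|G\|^2<\kappa\}
\]
has probability at least $1-2e^{-cn}$.

\smallskip
\noindent\textit{Second part: the change of variables.} If $\|M\|\le\frac12$, the power series of the logarithm gives $\log\det(I+M)\ge\tr M-\|M\|_F^2$. Let $Z$ and $\widetilde Z=Z+\Delta$ be in $\cG$, with gradients $G$ and $\widetilde G$. Applying Lemma \ref{vol}$(i)$ at both points and adding, we get
\begin{equation}\label{mono}
\langle\widetilde G-G,\Delta\rangle\ge-2\kappa\|\Delta\|_F^2\qquad\text{whenever }\|\Delta\|\le\frac1{2\sqrt\kappa}.
\end{equation}
In particular, the differential of $v(Z):=G+4\kappa Z$ is symmetric and positive definite on $\cG$.

We claim that $Z\mapsto Z-v(Z)L$ is injective on $\cG$, for every skew-symmetric $L$. If $Z$ and $\widetilde Z$ have the same image, then $\Delta=(\widetilde G-G)L(I_d-4\kappa L)^{-1}$. Since $\|L(I_d-4\kappa L)^{-1}\|\le1/(4\kappa)$, this gives $\|\Delta\|\le1/(2\sqrt\kappa)$. By \eqref{mono}, $\langle v(\widetilde Z)-v(Z),\Delta\rangle\ge2\kappa\|\Delta\|_F^2$. The left side vanishes, because $\Delta=(v(\widetilde Z)-v(Z))L$. So $\Delta=0$.

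We may thus apply \eqref{gauss}. By \eqref{link} and $\langle Z,ZL\rangle=0$, it gives
\[
\E\big[\mathbf 1_\cG\exp\big(L\cdot\xi-\tfrac12\|vL\|_F^2\big)\big]\le1 .
\]
Use this with $2L$, together with the Cauchy--Schwarz inequality:
\[
\big(\E[\mathbf 1_\cG\,e^{L\cdot\xi}]\big)^2\le\E\big[\mathbf 1_\cG\,e^{2\|vL\|_F^2}\big]\le e^{4\kappa\|L\|_F^2}\,\E\,e^{64\kappa^2\|ZL\|_F^2}.
\]
If $64\kappa^2\|L\|^2\le\frac14$, the last expectation is at most $\exp(128\kappa^2n\|L\|_F^2)$. Replacing $L$ by $\sqrt nL$ concludes the proof. \qed

\subsection{Proof of Theorem \ref{var}$(ii)$}

The preceding argument loses a constant factor. To obtain the constant one, we compute the defect of convexity and show that its mean effect is of lower order.

\subsubsection{Reduction to two columns}

Condition on the columns other than $z_i$ and $z_j$, and relabel these two as $1$ and $2$. We are in the setting of subsection \ref{volume}, with $p=2$ and $B=\sum_{l\ne i,j}\lambda_lz_lz_l'$. By \eqref{link},
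\[
\xi_{12}=\langle Z,GJ\rangle,\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
This variable is a fixed multiple of $P_{12}$, which is bounded and is continuous in $B$ wherever $\mu_k>\mu_{k+1}$. So it suffices to prove the bound uniformly over deterministic matrices $B$ with distinct positive eigenvalues $\nu_1>\dots>\nu_n$. From now on, $\E$ is the expectation over $Z\in\R^{n\times2}$. We set
\[
m:=n-k\ge n/2,\qquad g_a:=\Lambda Z'e_a/\mu_a\in\R^2\quad(1\le a\le n),\qquad\Omega:=G'G .
\]
Then $G=\sum_{a\le k}e_ag_a'$ and $\Omega=\sum_{a\le k}g_ag_a'$. By the Woodbury identity,
\begin{equation}\label{Q}
Q:=\Lambda-\sum_{a=1}^n\mu_ag_ag_a'=(\Lambda^{-1}+Z'B^{-1}Z)^{-1}\succ0 .
\end{equation}

\subsubsection{The Hessian of $f$}

For $\Delta\in\R^{n\times2}$, call $\Delta_a:=\Delta'e_a\in\R^2$ its $a$-th \textit{row}. We identify quadratic forms on $\R^{n\times2}$ with symmetric operators. For $a\le k<b$, set $\omega_{ab}:=\mu_b/(\mu_a-\mu_b)$.

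\begin{lemma}\label{hess}
On $\cO$, one has $D^2f=M+M_0-N$, where
\begin{gather*}
M[\Delta]=\sum_{a\le k}\frac{\Delta_a'Q\Delta_a}{\mu_a}+\sum_{a\le k<b}\omega_{ab}\,(\Delta_a'g_b+\Delta_b'g_a)^2,\\
M_0[\Delta]=\sum_{b>k}\Delta_b'\Omega\Delta_b,\qquad N[\Delta]=\tr\big((G'\Delta)^2\big).
\end{gather*}
The set $\cO$ has full measure, and $G$, $M_0$, $N$ are bounded. The formula also gives the Hessian of $f$ in the sense of distributions, and the integral of $\|M\|$ over a cube grows polynomially with the side.
\end{lemma}

\begin{proof}
Along $Z+t\Delta$, the matrix $H$ becomes $H+t\dot H+t^2\Delta\Lambda\Delta'$, where $e_a'\dot He_b=\mu_b\Delta_a'g_b+\mu_a\Delta_b'g_a$. The usual formula for the second derivative of a spectral function \cite{LS} gives
\[
D^2f[\Delta]=\sum_{a\le k}\frac{\Delta_a'\Lambda\Delta_a}{\mu_a}-\frac12\sum_{a,b\le k}\frac{(e_a'\dot He_b)^2}{\mu_a\mu_b}+\sum_{a\le k<b}\frac{(e_a'\dot He_b)^2}{\mu_a(\mu_a-\mu_b)} .
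\]
Substitute $\Lambda=Q+\sum_b\mu_bg_bg_b'$. The terms with $a,b\le k$ add up to $-\sum_{a,b\le k}(\Delta_a'g_b)(\Delta_b'g_a)=-N[\Delta]$. For $a\le k<b$, with $x=\Delta_a'g_b$ and $y=\Delta_b'g_a$, the contribution is
\[
\frac{\mu_bx^2}{\mu_a}+\frac{(\mu_bx+\mu_ay)^2}{\mu_a(\mu_a-\mu_b)}=\omega_{ab}(x+y)^2+y^2 .
\]
This proves the formula. Moreover, $\|G\|^2\le\|\Lambda\|/\mu_k\le\|\Lambda\|/\nu_n$.

We show that the complement of $\cO$ lies in a countable union of smooth images of manifolds of dimension $2n-2$. The matrices $Z$ such that $Z'$ annihilates an eigenvector of $B$ form $n$ subspaces of that dimension. Let $Z$ be outside them, and let $\mu$ be a multiple eigenvalue of $H$. Its eigenvectors satisfy $(\mu-B)e=Z\Lambda Z'e$. The map $e\mapsto\Lambda Z'e$ is injective on the eigenspace, hence onto $\R^2$. It follows that $\mu$ is not an eigenvalue of $B$ and that $Z'(\mu-B)^{-1}Z=\Lambda^{-1}$. These three equations in $(Z,\mu)$ have independent differentials, because $(\mu-B)^{-1}Z$ has rank $2$. They define a manifold of dimension $2n-2$, as required.

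Consequently, almost every line parallel to a coordinate axis lies in $\cO$. Along such a line, the integral over a segment of the second derivative of $f$ is at most $2\sup\|G\|$. Since $M\succeq0$ and $M_0-N$ is bounded, this gives the growth bound. Finally, $G$ is smooth on almost all these lines and its partial derivatives are locally integrable, so that they are its distributional derivatives.
\end{proof}

\subsubsection{Second-order integration by parts}

The restriction of $M$ to the first $k$ rows is block-diagonal, with the $2\times2$ blocks
\[
\Psi_a:=Q/\mu_a+\sum_{b>k}\omega_{ab}\,g_bg_b',\qquad a\le k .
\]

\begin{lemma}\label{stein}
Set $\Upsilon:=\sum_{a\le k}(Jg_a)'\Psi_a(Jg_a)$. Then
\[
\E\,\xi_{12}^2\le\E\big[\tr\Omega-2m\det\Omega\big]+2\,\E\,\Upsilon .
\]
\end{lemma}

\begin{proof}
For a smooth vector field $V$ that is bounded together with its derivatives, Stein's identity \cite{Ste,BZ} reads
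\[
\E\big(\langle Z,V\rangle-\mathrm{div}\,V\big)^2=\E\|V\|_F^2+\E\tr\big((DV)^2\big).
\]
Let $\cJ$ be the skew-symmetric operator $\Delta\mapsto\Delta J$. Denote by a superscript $\eta$ the convolution with a compactly supported mollifier at scale $\eta$. The field $V=\cJ G^\eta$ has zero divergence, and $DV=\cJ M^\eta+\cJ(M_0-N)^\eta$.

For positive semi-definite operators $M_1$ and $M_2$, one has $\tr(\cJ M_1\cJ M_2)\le0$. We may thus discard the term $\tr((\cJ M^\eta)^2)$. As $\eta\to0$, $M^\eta\to M$ in $L^1$ for the Gaussian measure, while $G^\eta$, $M_0^\eta$ and $N^\eta$ converge boundedly almost everywhere. Hence
\[
\E\,\xi_{12}^2\le\E\tr\Omega+2\,\E\tr\big(\cJ M\cJ(M_0-N)\big)+\E\tr\big((\cJ(M_0-N))^2\big).
\]

Again, $\tr(\cJ M\cJ M_0)\le0$. The operator $\cJ'N\cJ$ involves only the first $k$ rows, and its $a$-th diagonal block is $(Jg_a)(Jg_a)'$. Therefore $-\tr(\cJ M\cJ N)=\tr(M\cJ'N\cJ)=\Upsilon$.

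The operators $M_0$ and $N$ involve disjoint sets of rows, and $\cJ$ acts on each row separately. So the last trace has no cross term. We have $\tr((\cJ M_0)^2)=m\tr((J\Omega)^2)=-2m\det\Omega$. Finally, $N\Delta=G\Delta'G$, so that $(\cJ N)^2\Delta=(GJ'G')\,\Delta\,(\Omega J)$. The trace of this operator is $\tr(GJ'G')\tr(\Omega J)=0$.
\end{proof}

\begin{lemma}\label{first}
$\E\big[\tr\Omega-2m\det\Omega\big]\le(1+Cn^{-2/5})/m$.
\end{lemma}

\begin{proof}
For $x\ge y\ge0$, one has $x+y-2xy\le\max(1,x)$. Applied to the eigenvalues of $m\Omega$, this bounds $m(\tr\Omega-2m\det\Omega)$ by $\max(1,m\|G\|^2)$.

Take $q=\lceil n^{1/5}\rceil$ unit vectors $b_s\in\R^2$ at the angles $s\pi/q$, $1\le s\le q$. Then $\|G\|^2\cos^2(\pi/2q)\le\max_s|Gb_s|^2$. By Lemma \ref{vol}$(ii)$, $\E(m|Gb_s|^2-1)_+^2\le\E(m/\chi^2_{m+1}-1)^2\le C/m$. So
\[
\E\max(1,m\|G\|^2)\le(1+Cq^{-2})\big(1+C\sqrt{q/m}\big)\le1+Cn^{-2/5}. \qedhere
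\]
\end{proof}

\subsubsection{The remainder}

\begin{lemma}\label{second}
$\E\,\Upsilon\le Cn^{-1}\big(k/n+n^{-1/6}\big)$.
\end{lemma}

\begin{proof}
\textit{First part: deterministic bounds.} Let $\Pi$ be the projector onto the eigenvectors of $B$ associated with $\nu_k,\dots,\nu_n$. Set $\ell:=\lambda_{\min}(Z'\Pi Z)$ and $\nu:=\nu_{k-1}$, with $\nu=\infty$ if $k=1$. The matrix $Z'\Pi Z$ is a $2\times2$ Wishart matrix with $m+1$ degrees of freedom. Bounding $\ell$ from below by its determinant divided by its trace, we get $\E\,\ell^{-4}\le Cn^{-4}$ for $n\ge n_0$. For $\alpha\in\{1,2\}$, we claim that
\begin{equation}\label{det}
\|G\|^2\le\frac4\ell,\qquad\|Q\|\le\frac{\mu_k}\ell,\qquad1-P_{\alpha\alpha}\le\frac{4\nu}{\lambda_\alpha\ell},\qquad\frac{\lambda_\alpha}{\mu_k}\le\frac1\ell+\frac{\lambda_\alpha\|Z\|_F^2}{\nu\ell}.
\end{equation}
By interlacing, $\nu_k\le\mu_k$ and $\mu_{k+1}\le\nu$. The first bound follows from $\Pi ZG'=\Pi HR-\Pi BR$, whose norm is at most $2$. The second follows from \eqref{Q} and $B^{-1}\succeq\Pi/\nu_k$.

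For the third, let $(x,y)\in\R^2\times\R^n$ be a unit vector orthogonal to the $k$ leading right singular vectors of $\bX$. Then
\[
\sqrt{\ell\lambda_\alpha}\,|x_\alpha|\le|\Pi Z\Lambda^{1/2}x|\le|\bX(x,y)|+|\Pi B^{1/2}y|\le2\sqrt\nu ,
\]
and the maximum of $x_\alpha^2$ over such vectors is $1-P_{\alpha\alpha}$.

The fourth bound is clear if $k=1$. Otherwise $H\succeq\nu(I_n-\Pi)+\lambda_\alpha z_\alpha z_\alpha'$. This matrix has $k-2$ eigenvalues equal to $\nu$, and two further ones with sum $\nu+\lambda_\alpha|z_\alpha|^2$ and product $\nu\lambda_\alpha|\Pi z_\alpha|^2$. All $k$ are at least the ratio of this product to this sum, which proves the claim.

\smallskip
\noindent\textit{Second part: three integrations by parts.} Let $\tr_\alpha$ denote the trace over the matrices supported on column $\alpha$. By Lemma \ref{hess},
\begin{equation}\label{lapl}
\tr_\alpha D^2f=\tr_\alpha M+(m-1)\Omega_{\alpha\alpha}.
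\end{equation}
Recall also that $(Z'G)_{\alpha\alpha}=P_{\alpha\alpha}\in[0,1]$. Set $\Theta:=n^{1/6}$. Call the index $\alpha$ \textit{dominant} if $n\lambda_\alpha>\Theta\nu$. This property is not random.

(a) Let $p_\alpha=\E P_{\alpha\alpha}$. Gaussian integration by parts gives $p_\alpha=\E\tr_\alpha D^2f$, and the Cauchy--Schwarz inequality gives $p_\alpha^2\le n\,\E\,\Omega_{\alpha\alpha}$. So $\E\tr_\alpha M\le p_\alpha-(m-1)p_\alpha^2/n\le1-p_\alpha+(k+1)/n$. By \eqref{det},
\begin{equation}\label{a}
\E\tr_\alpha M\le C(\Theta^{-1}+k/n)\qquad\text{if $\alpha$ is dominant.}
\end{equation}

(b) Let $E_{\alpha\beta}$ be a $2\times2$ matrix unit, $\Delta^{\alpha\beta}:=ZE_{\alpha\beta}$ and $\phi:=\langle G,\Delta^{\alpha\beta}\rangle$. The derivative of $\phi$ along the field $\Delta^{\alpha\beta}$ is $D^2f[\Delta^{\alpha\beta}]+\langle G,ZE_{\alpha\beta}^2\rangle$. By integration by parts, its mean equals $\E[\phi\,(z_\alpha'z_\beta-n\mathbf 1_{\alpha=\beta})]$. Each of $\phi^2$, $\langle G,ZE_{\alpha\beta}^2\rangle^2$ and $|N[\Delta^{\alpha\beta}]|$ is at most $\|G\|_F^2\|Z\|_F^2$, whose mean is at most $C$ by \eqref{det}. Since $M\preceq D^2f+N$, we obtain
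\begin{equation}\label{b}
\E\,M[\Delta^{\alpha\beta}]\le C\sqrt n\qquad\text{for all }\alpha,\beta .
\end{equation}

(c) Let $\cT:=\{\ell\ge n/8,\ \|Z\|_F^2\le8n\}$ and $\cT_0:=\{\ell\ge n/4,\ \|Z\|_F^2\le4n\}$, so that $\Pr(\cT_0^c)\le Ce^{-cn}$. Both $\sqrt\ell$ and $\|Z\|_F$ are $1$-Lipschitz. Hence $\chi:=\min(1,\mathrm{dist}(Z,\cT_0))$ equals $1$ outside $\cT$ when $n\ge n_0$. For the Lipschitz weight $w=\chi/(\ell+\eta)$, $\eta>0$, formula \eqref{lapl} and integration by parts give
\[
\E[w\tr M]\le\E[w\tr P]-\E\langle\nabla w,G\rangle\le C\,\E\big[(\ell^{-1}+\ell^{-2})\mathbf 1_{\cT_0^c}\big]\le Ce^{-cn}.
\]
Let $\eta\to0$. Since $\Upsilon\le\|G\|^2\tr M\le4\ell^{-1}\tr M$, we get
\begin{equation}\label{c}
\E[\Upsilon\,\mathbf 1_{\cT^c}]\le Ce^{-cn}.
\end{equation}

\smallskip
\noindent\textit{Third part: the estimate on $\cT$.} For an array $h=(h_{ab})_{a\le k<b}$, write $\|h\|_\omega^2:=\sum\omega_{ab}h_{ab}^2$. Define the arrays $h^{\alpha\beta}_{ab}:=g_{a\alpha}g_{b\beta}$ and $s^{\alpha\beta}:=h^{\alpha\beta}+h^{\beta\alpha}$. Then $(g_b'Jg_a)^2=(s^{12}_{ab})^2-s^{11}_{ab}s^{22}_{ab}$. By \eqref{det}, the part of $\Upsilon$ that involves $Q$ is at most $\|G\|_F^2/\ell$. So, on $\cT$,
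\begin{equation}\label{ups}
\Upsilon\le Cn^{-2}+\|s^{12}\|_\omega^2+\|s^{11}\|_\omega^2+\|s^{22}\|_\omega^2 .
\end{equation}
We bound $\|s^{\alpha\beta}\|_\omega^2$ in two cases, where $\alpha=\beta$ is allowed.

Assume that $\alpha$ and $\beta$ are both dominant. On $\cT$,
\[
\|h^{\alpha\beta}\|_\omega^2\le\|G\|^2\sum_{a\le k}(\Psi_a)_{\beta\beta}\le Cn^{-1}\tr_\beta M ,
\]
and likewise for $h^{\beta\alpha}$. By \eqref{a}, $\E[\|s^{\alpha\beta}\|_\omega^2\mathbf 1_\cT]\le Cn^{-1}(\Theta^{-1}+k/n)$.

Otherwise, since $s^{\alpha\beta}=s^{\beta\alpha}$, we may assume that $\alpha$ is not dominant. Then $\lambda_\alpha/\mu_k\le C\Theta/n$ on $\cT$, by \eqref{det}. For $\Delta=\Delta^{\alpha\beta}$, the coordinate $\beta$ of $\Delta_a$ is $e_a'z_\alpha=\mu_ag_{a\alpha}/\lambda_\alpha$, and the other one is zero. Hence $\lambda_\alpha(\Delta_a'g_b+\Delta_b'g_a)=\mu_ah^{\alpha\beta}_{ab}+\mu_bh^{\beta\alpha}_{ab}$, that is,
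\[
s^{\alpha\beta}_{ab}=\frac{\lambda_\alpha}{\mu_a}\big(\Delta_a'g_b+\Delta_b'g_a\big)+\Big(1-\frac{\mu_b}{\mu_a}\Big)g_{a\beta}\,g_{b\alpha}.
\]
Now $\omega_{ab}(1-\mu_b/\mu_a)^2\le\mu_b/\mu_k$, and $\sum_b\mu_bg_{b\alpha}^2\le\lambda_\alpha$ by \eqref{Q}. Therefore
\[
\|s^{\alpha\beta}\|_\omega^2\le2\Big(\frac{\lambda_\alpha}{\mu_k}\Big)^2M[\Delta^{\alpha\beta}]+2\,\frac{\lambda_\alpha}{\mu_k}\,\|G\|_F^2 .
\]
By \eqref{b}, $\E[\|s^{\alpha\beta}\|_\omega^2\mathbf 1_\cT]\le C\Theta^2n^{-3/2}$.

Since $\Theta^{-1}=\Theta^2n^{-1/2}=n^{-1/6}$, the lemma follows from \eqref{c} and \eqref{ups}.
\end{proof}

\subsubsection{End of the proof}

By Lemmas \ref{stein}, \ref{first} and \ref{second}, and since $n/m\le1+2k/n$,
\[
\E\,\zeta_{12}^2=n\,\E\,\xi_{12}^2\le\frac nm\big(1+Cn^{-2/5}\big)+C\Big(\frac kn+n^{-1/6}\Big)\le1+C\Big(\frac kn+n^{-1/6}\Big).
\]
The constants depend neither on $B$ nor on $\Lambda$. Integrating over the other columns proves Theorem \ref{var}$(ii)$. \qed

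\begin{thebibliography}{99}

\bibitem{And} T. W. Anderson. Asymptotic theory for principal component analysis. \textit{Ann. Math. Statist.} 34, 1963.

\bibitem{BDWW} Z. Bao, X. Ding, J. Wang and K. Wang. Statistical inference for principal components of spiked covariance matrices. \textit{Ann. Statist.} 50, 2022.

\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \textit{Ann. Statist.} 49, 2021.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, vol.~1. Elsevier, 2001.

\bibitem{JW1} M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. \textit{Adv. Math.} 412, 2023.

\bibitem{JW2} M. Jirak and M. Wahl. Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. \textit{Probab. Theory Related Fields} 190, 2024.

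\bibitem{KL} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52, 2016.

\bibitem{LS} A. S. Lewis and H. S. Sendov. Twice differentiable spectral functions. \textit{SIAM J. Matrix Anal. Appl.} 23, 2001.

\bibitem{Lou} A. Loukas. How close are the eigenvectors and eigenvalues of the sample and actual covariance matrices? arXiv:1702.05443, 2017.

\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \textit{Duke Math. J.} 29, 1962.

\bibitem{Mui} R. J. Muirhead. \textit{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{PRV} D. Paindaveine, J. Remy and T. Verdebout. Testing for principal component directions under weak identifiability. \textit{Ann. Statist.} 48, 2020.

\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \textit{Statist. Sinica} 17, 2007.

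\bibitem{RP} D. Rabenoro and X. Pennec. A geometric framework for asymptotic inference of principal subspaces in PCA. arXiv:2209.02025, 2022.

\bibitem{Red} \textit{Spectral reduction of sample covariance matrices and applications to principal component analysis}. arXiv:2612.16989, 2026.

\bibitem{Ste} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \textit{Ann. Statist.} 9, 1981.

\bibitem{Tyl} D. E. Tyler. Asymptotic inference for eigenvectors. \textit{Ann. Statist.} 9, 1981.

\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai. \textit{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem{Wahl} M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

\end{thebibliography}

\end{document}
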